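\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ee}{\boldsymbol{e}}
\newcommand{\ff}{\boldsymbol{f}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\xx}{\boldsymbol{x}}
\newcommand{\yy}{\boldsymbol{y}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\BB}{\boldsymbol{B}}
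\newcommand{\GG}{\boldsymbol{G}}
\newcommand{\MM}{\boldsymbol{M}}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\conv}{conv}

\title{Hardness of Minimizing the Covariance of a Randomly Signed Sum of Vectors, without PCPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\vv_1,\ldots,\vv_N$ be unit vectors and let $\xx_0\in[-1,1]^N$. Among random signings
$\xx\in\{\pm1\}^N$ with mean $\xx_0$, we seek one that minimizes the operator norm of the covariance
of $\sum_i\xx(i)\vv_i$. Zhang proved two gap hardness results for this problem. For $\xx_0=\zero$, it
is NP-hard to tell an optimum of $0$ from an optimum of $\Omega(1)$. For $\abs p<1$, $0<\abs q\le1$,
and a suitable $\xx_0$ with entries in $\{p,\,p\pm(1-\abs p)q\}$, it is NP-hard to tell an optimum of
$0$ from an optimum of $\Omega((1-\abs p)^2q^2)$.

We derive both results from one short deterministic reduction, with explicit constants. The original
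proofs rest on the PCP theorem. Ours starts from the ordinary NP-completeness of set splitting and
creates the gap by a fourth-moment calculation.
\end{abstract}

\section{Introduction}

Let $\calV=\vv_1,\ldots,\vv_N\in\R^d$ be a list of vectors of Euclidean norm at most $1$, and let
$\xx_0\in[-1,1]^N$. We study the quantity
\[
  C(\calV,\xx_0)=\min_{\xx:\ \E[\xx]=\xx_0}\ \norm{\cov\left(\sum_{i=1}^N\xx(i)\vv_i\right)},
\]
where $\xx$ ranges over random vectors in $\{\pm1\}^N$ and the norm is the operator norm. It measures
how well the vectors can be balanced when the marginal of every sign is prescribed.

Random signings with prescribed marginals were used by Dadush, Garg, Lovett, and Nikolov \cite{DGLN19}
in their work toward a constructive form of Banaszczyk's theorem. The Gram--Schmidt Walk of Bansal,
Dadush, Garg, and Lovett \cite{BDGL18} efficiently samples such a signing with covariance of norm
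$O(1)$. Harshaw, S\"avje, Spielman, and Zhang \cite{HSSZ24} sharpened the bound to $1$ and applied it to
the design of randomized experiments. Zhang \cite{Zha22} then showed that the optimum of a given instance
is hard to approximate, even when it is zero; these results also appear in Rao and Zhang \cite{RZ25}.
We give a simpler proof of Zhang's two theorems. The first is about unbiased signs.

\begin{theorem}\label{thm:main1}
Given a list $\calV$ of unit vectors, it is NP-hard to decide between $C(\calV,\zero)=0$ and
$C(\calV,\zero)>2^{-17}$.
\end{theorem}

The second is about signs whose means are close to a given number $p$.

\begin{theorem}\label{thm:main2}
Let $p,q\in[-1,1]$, and suppose that $\beta=(1-\abs p)q$ is nonzero. There are vectors
$\xx_0\in\{p,p+\beta,p-\beta\}^N$, one for each $N$, such that, given a list $\calV$ of $N$ unit vectors,
it is NP-hard to decide between $C(\calV,\xx_0)=0$ and $C(\calV,\xx_0)>2^{-19}\beta^2$.
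\end{theorem}

The vectors we construct are rational and do not depend on $p$ or $q$, so these parameters may vary with
$N$ and $d$. The statement in \cite{Zha22} formally allows $\beta=0$. In that case there is no gap, the
proof in \cite{Zha22} does not apply, and the statement can fail. Remark~\ref{rem:zero} settles this
boundary case for every fixed $p$.

Zhang's proofs follow the approach of Charikar, Newman, and Nikolov \cite{CNN11} and of Spielman and
Zhang \cite{SZ22} to the hardness of discrepancy problems. They start from the gap version of 2-2
Set-Splitting with three occurrences per element \cite{SZ22}. Its hardness comes from a theorem of
Guruswami \cite{Gur04}, and hence from the PCP theorem. The first theorem is then proved with gadgets
that depend on the number of occurrences, and the second with another reduction and a series of
probability estimates. We use none of these ingredients. The only hardness result we need is the
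NP-completeness of two-coloring triples, and one construction serves for both theorems. The price is a
reduction of larger polynomial size: a set-splitting instance on $n$ elements becomes a list of
$O(n^7)$ vectors.

\paragraph*{Proof ideas.}
We reduce from deciding whether a linear system has a $\pm1$ solution. An unsatisfiable system may fail
in just one equation, so we multiply all equations by a large number. This makes the columns long, and we
cut each column into many short pieces. A variable is now an average of many signs, so it can cheat by
taking a fractional value. To prevent this, we add linear forms whose values have known parity at every
sign vector, together with coordinate vectors that can cancel only integers of that parity. The forms are
chosen so that even one fractional variable leaves, on average, a constant error per form. The trace of
the covariance is then proportional to the dimension.

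The trace bound, and the two biased variables used for Theorem~\ref{thm:main2}, come from \cite{Zha22}.
Our linear forms are a real-valued variant of the small-bias construction of Naor and Naor \cite{NN93}:
subsample at all dyadic rates, then take subset sums. We analyze them by the fourth moment method
\cite{Ber97}. Gopalan, Kane, and Meka \cite[Section 2.1]{GKM15} give a closely related generator.
Bhattiprolu \cite{Bha26} uses dyadic subsampling to test closeness to the hypercube in a randomized
reduction for subspace distortion, and Bhattiprolu, Guruswami, and Ren \cite{BGR25} avoid PCPs in gap
reductions for coding problems.

\paragraph*{Organization of the rest of the paper.}
Section~\ref{sec:prelim} fixes notation and recalls the set-splitting problem. Section~\ref{sec:proof1}
builds the reduction and proves Theorem~\ref{thm:main1}. Section~\ref{sec:proof2} applies the same
reduction to prove Theorem~\ref{thm:main2}.

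\section{Preliminaries and Notations}\label{sec:prelim}

\subsection{Matrices and Vectors}

Entries of vectors and matrices are written $\xx(i)$ and $\bA(j,i)$. We write $\norm\xx$ for the Euclidean
norm, $\norm\xx_\infty$ for the maximum norm, $\ee_i$ for the standard basis vectors, $\one$ for the
all-ones vector, and $\conv Z$ for the convex hull of $Z$. A covariance matrix has norm at least its trace
divided by its dimension. Thus every random vector $\yy\in\R^d$ with mean zero satisfies
\begin{equation}\label{eq:trace}
  \norm{\cov(\yy)}\ge\frac1d\,\E\norm\yy^2.
\end{equation}

\subsection{2-2 Set-Splitting Problem}

An instance of 2-2 Set-Splitting is a matrix $\bA\in\{0,1\}^{m\times n}$ with exactly four ones in each
row. It is \emph{satisfiable} if $\bA\zz=\zero$ for some $\zz\in\{\pm1\}^n$. We need only the exact
decision problem.

\begin{theorem}[\cite{Lov73,Sch78}]\label{thm:split}
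Deciding whether a 2-2 Set-Splitting instance with $m\le n$ is satisfiable is NP-complete.
\end{theorem}

The cited form of this result says that it is NP-complete to decide whether the elements of a family of
triples can be given signs so that no triple is constant. To get the form above, add a new element to each
triple. Three signs are not all equal exactly when a fourth sign can cancel their sum.

\section{Proof of Theorem \ref{thm:main1}}\label{sec:proof1}

We begin with the linear forms that detect fractional variables.

\begin{claim}\label{clm:test}
Given $n$, one can compute in time polynomial in $n$ a matrix $\GG\in\{0,\pm1\}^{h\times n}$, with
$n+4\le h=O(n^5)$, such that
\[
  \norm{\GG\bth-\uu}^2\ge\frac h{256}\norm\bth_\infty^2
  \qquad\text{for all }\bth\in[-1,1]^n\text{ and }\uu\in(2\Z)^h.
\]
\end{claim}

\begin{proof}
Let $k$ be the least integer with $2^k\ge4n$. Write the elements of the field $\mathbb F_{2^{k+1}}$ as bit
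strings $b_0b_1\cdots b_k$, and regard $1,\ldots,n$ as distinct field elements. If $P$ is a uniformly random
polynomial of degree at most $3$ over this field, then $P(1),\ldots,P(n)$ are uniform and $4$-wise
independent. For $1\le r\le k$, define $\bg_r\in\{0,\pm1\}^n$ from the bits of $P(i)$ by
\[
  \bg_r(i)=\begin{cases}
    (-1)^{b_0}&\text{if }b_1=\cdots=b_{r-1}=0\text{ and }b_r=1,\\
    0&\text{otherwise.}
  \end{cases}
\]
These $k$ vectors have disjoint supports. The entries of $\bg_r$ are $4$-wise independent, symmetric, and
nonzero with probability $2^{-r}$. Let $\GG$ have one row $\sum_{r\in R}\bg_r$ for each polynomial $P$ and
each set $R\subseteq\{1,\ldots,k\}$, so that $h=2^{5k+4}$.

Let $\phi(t)$ be the distance from $t$ to $2\Z$. It suffices to show that $\phi(\langle\bg,\bth\rangle)^2$
has average at least $\norm\bth_\infty^2/256$ over the rows $\bg$ of $\GG$. We use the inequality
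\[
  \phi(t)^2\ge t^2-t^4/2.
\]
It is clear for $\abs t\le1$ and for $\abs t\ge2$. In between, $\phi(t)=2-\abs t$, and the left side exceeds
the right by $(t^2-2)^2/2+2(\abs t-1)^2$.

Take the least $r\ge1$ for which $\tau=2^{-r}\norm\bth^2$ is at most $1/4$. Then $r\le k$. Either $r=1$ or
$\tau>1/8$, so in both cases $\tau\ge\norm\bth_\infty^2/8$. By $4$-wise independence and
$\norm\bth_\infty\le1$, the variable $X=\langle\bg_r,\bth\rangle$ has $\E[X^2]=\tau$ and
$\E[X^4]\le\tau+3\tau^2$. Therefore
\[
  \E[\phi(X)^2]\ge\frac{\tau(1-3\tau)}2\ge\frac\tau8\ge\frac{\norm\bth_\infty^2}{64}.
\]
Finally, for each $P$, pair the sets $R$ that differ only in the element $r$. The two rows in a pair have
inner products $a$ and $a+X$ with $\bth$, for some $a$. Since $\phi(a)+\phi(a+X)\ge\phi(X)$, the average of
$\phi(a)^2$ and $\phi(a+X)^2$ is at least $\phi(X)^2/4$. Averaging over the pairs and over $P$ proves the
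claim.
\end{proof}

We describe the reduction for any matrix $\BB\in\Z^{m\times n}$ with $m\le n$ whose rows have $\ell_1$ norm
at most $8$. Take $\GG$ from Claim~\ref{clm:test}, and set $T=10hn$ and $d=h+m+4\le2h$. The integer vector
$(\GG\ee_i,h\BB\ee_i)$ has squared norm at most $h+64mh^2\le T^2$. By Lagrange's four-square theorem, there
is an $\ff_i\in\Z^4$ for which $(\GG\ee_i,h\BB\ee_i,\ff_i)$ has norm exactly $T$, and exhaustive search finds
it in polynomial time. For each $i\in\{1,\ldots,n\}$, the list $\calV$ contains the following unit vectors
in $\R^h\times\R^m\times\R^4=\R^d$, which we say \emph{belong to} $i$:
\begin{enumerate}
  \item $T$ \emph{pieces} $\frac1T(\GG\ee_i,\ h\BB\ee_i,\ \pm\ff_i)$, half of them with each sign;
  \item one \emph{slack vector} $(-\GG(j,i)\ee_j,\ \zero,\ \zero)$ for each $j$ with $\GG(j,i)\ne0$.
\end{enumerate}
Let $\MM\in\R^{d\times N}$ have these vectors as its columns. For $\ww\in\R^n$, let $\widehat\ww\in\R^N$
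give the coefficient $\ww(i)$ to every vector that belongs to $i$. The slack vectors then cancel the first
block of the pieces, and the $\ff_i$ cancel each other:
\begin{equation}\label{eq:lift}
  \MM\widehat\ww=(\zero,\ h\BB\ww,\ \zero).
\end{equation}

Let $Z=\{\zz\in\{\pm1\}^n:\BB\zz=\zero\}$. For $\ww\in[-1,1]^n$, let $\delta(\ww)$ be the distance from $\ww$
to $\conv Z$ in the maximum norm; if $Z$ is empty, put $\delta(\ww)=2$. In either case, $\delta$ is a convex
function with values in $[0,2]$.

\begin{claim}\label{clm:yes}
If $\ww\in\conv Z$, then $C(\calV,\widehat\ww)=0$.
\end{claim}

\begin{proof}
Choose a random $\zz\in Z$ with mean $\ww$. The signing $\widehat\zz$ has mean $\widehat\ww$, and
$\MM\widehat\zz=\zero$ by \eqref{eq:lift}.
\end{proof}

\begin{claim}\label{clm:no}
If $\ww\in[-1,1]^n$ and $\BB\ww=\zero$, then $C(\calV,\widehat\ww)\ge2^{-18}\delta(\ww)^2$.
\end{claim}

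\begin{proof}
First fix a signing $\xx\in\{\pm1\}^N$. Let $\bar\xx(i)$ be the average sign of the $T$ pieces that belong
to $i$. Write $\bar\xx=\zz+\bth$, where $\zz\in\{\pm1\}^n$ is a nearest sign vector, so that
$\bth\in[-1,1]^n$. The first two blocks of $\MM\xx$ are $\GG\bar\xx-\yy$ and $h\BB\bar\xx$, where $-\yy$
is the contribution of the slack vectors. Both $\yy(j)$ and $(\GG\zz)(j)$ are sums of one term $\pm1$ for
each nonzero entry in row $j$ of $\GG$. Hence $\uu=\yy-\GG\zz$ has even entries. As
$\GG\bar\xx-\yy=\GG\bth-\uu$, Claim~\ref{clm:test} gives
\begin{equation}\label{eq:energy}
  \norm{\MM\xx}^2\ge\frac h{256}\norm\bth_\infty^2+h^2\norm{\BB\bar\xx}^2.
\end{equation}
If $\zz\in Z$, then $\delta(\bar\xx)\le\norm\bth_\infty$. Otherwise $\BB\zz$ is a nonzero integer vector, and
\[
  \delta(\bar\xx)\le2\le2\norm{\BB\zz}_\infty\le16\norm\bth_\infty+2\norm{\BB\bar\xx}.
\]
In both cases, \eqref{eq:energy} and $d\le2h$ yield
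\[
  \delta(\bar\xx)^2\le512\norm\bth_\infty^2+8\norm{\BB\bar\xx}^2
  \le\frac{2^{17}}h\norm{\MM\xx}^2\le\frac{2^{18}}d\norm{\MM\xx}^2.
\]

Now let $\xx$ be random with mean $\widehat\ww$. Then $\E[\bar\xx]=\ww$, and $\E[\MM\xx]=\zero$ by
\eqref{eq:lift}. By \eqref{eq:trace} and Jensen's inequality,
\[
  \norm{\cov(\MM\xx)}\ge\frac1d\,\E\norm{\MM\xx}^2\ge2^{-18}\,\E[\delta(\bar\xx)^2]
  \ge2^{-18}\delta(\ww)^2.\qedhere
\]
\end{proof}

Given a 2-2 Set-Splitting instance $\bA$ with $m\le n$, apply the reduction with $\BB=\bA$ and $\ww=\zero$.
If $\bA$ is satisfiable, then $Z$ contains a pair $\pm\zz$, so $\zero\in\conv Z$, and Claim~\ref{clm:yes}
gives $C(\calV,\zero)=0$. If not, then $Z$ is empty, and Claim~\ref{clm:no} gives
$C(\calV,\zero)\ge2^{-16}$. Theorem~\ref{thm:main1} now follows from Theorem~\ref{thm:split}.

\section{Proof of Theorem \ref{thm:main2}}\label{sec:proof2}

Given a 2-2 Set-Splitting instance $\bA\in\{0,1\}^{m\times n}$ with $m\le n$, we add two variables and apply
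the reduction of Section~\ref{sec:proof1} to
\[
  \BB=\begin{pmatrix}\bA&-2\cdot\one&-2\cdot\one\end{pmatrix}\in\Z^{m\times(n+2)},
  \qquad\ww=p\one+\beta\,(\zero,1,-1).
\]
The rows of $\BB$ have $\ell_1$ norm $8$, and $Z$ consists of the sign vectors $(\zz,s,t)$ with
$\bA\zz=2(s+t)\one$. Since $\bA\one=4\cdot\one$, we have $\pm\one\in Z$ and $\BB\ww=\zero$. Also
$\abs p+\abs\beta\le1$. Put $\xx_0=\widehat\ww\in\{p,p+\beta,p-\beta\}^N$.

Suppose $\bA$ is satisfiable, with solution $\zz$. Then $Z$ contains $(\pm\zz,1,-1)$ and $(\pm\zz,-1,1)$.
So $\conv Z$ contains both $\pm\one$ and $\pm(\zero,1,-1)$, and therefore it contains $\ww$.
Claim~\ref{clm:yes} gives $C(\calV,\xx_0)=0$.

Suppose $\bA$ is unsatisfiable. Then $s=t$ at every point of $Z$, and hence at every point of $\conv Z$.
The last two entries of $\ww$ differ by $2\abs\beta$, so $\delta(\ww)\ge\abs\beta$. Claim~\ref{clm:no} gives
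$C(\calV,\xx_0)\ge2^{-18}\beta^2>2^{-19}\beta^2$.

It remains to check that $\xx_0$ is determined by $N$, $p$, and $q$. The number of vectors belonging to each
variable depends only on the number $n'=n+2$ of variables. Moreover, $10hn'^2\le N\le10hn'^2+hn'$, and $h$ is
nondecreasing in $n'$. So $N$ is strictly increasing in $n'$ and determines it. For lengths $N$ that never
arise, take $\xx_0=p\one$. Together with Theorem~\ref{thm:split}, this proves Theorem~\ref{thm:main2}.

The formulation in \cite{RZ25} also asks for dimension $\Theta(N)$. Since $d\le N$, this is achieved by
appending zero coordinates, which does not change $C(\calV,\xx_0)$.

\begin{remark}[The case $\beta=0$]\label{rem:zero}
Here $\xx_0=p\one$, and the question is whether $C(\calV,p\one)$ is zero or positive, for vectors of norm at
most $1$. It is zero exactly when some random signing with mean $p\one$ makes $\MM\xx$ constant, where $\MM$
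has columns $\calV$. Fix $p$. There are three cases.

If $\abs p=1$, the signing is deterministic and the value is always zero.

If $p$ is irrational, the value is zero if and only if $\MM\one=\zero$, which is easy to test. Indeed, if
$\MM\one=\zero$, use a signing supported on $\pm\one$. Conversely, if $\MM\xx$ is constant, then $\MM$ is
constant on the affine hull of the support of $\xx$. This affine subspace is defined by rational equations
and contains $p\one$. So it contains the line $\R\one$, and $\MM\one=\zero$.

If $p=a/b$ with integers $\abs a<b$, the question is NP-hard. Given $\bA$, take sign variables
$t_1,\ldots,t_{2b}$ and blocks $\zz_1,\ldots,\zz_{2b-1}\in\{\pm1\}^n$. Let $\MM$ list the forms
$\sum_\ell t_\ell$ and $\bA\zz_\ell-2(t_\ell+t_{\ell+1})\one$, scaled down so that its columns have norm at
most $1$. If these forms are constant under a signing with mean $p\one$, the first equals $2a$ and the others
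vanish. Then $t_\ell\ne t_{\ell+1}$ for some $\ell$, so $\bA\zz_\ell=\zero$. Conversely, let $\zz$ satisfy
$\bA$. Choose $(t_\ell)$ uniformly among the sign vectors with sum $2a$. Put $\zz_\ell=t_\ell\one$ if
$t_\ell=t_{\ell+1}$, and $\zz_\ell=\pm\zz$ with a fair random sign otherwise. This signing has mean $p\one$
and makes all the forms constant.
\end{remark}

\end{document}
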